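# Participatory Budgeting with Substitutes and Complements: One Complement per Project Makes Curvature Unavoidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Tang (2024) bound the distortion of participatory budgeting with submodular utilities. Their bounds contain a factor $1/(1-c)$, where $c$ is the curvature, and they leave open the case in which projects can be complements as well as substitutes. For submodular utilities, adaptive questions remove this factor. We prove that it cannot be removed once each project may have a single complement.

Consider $m$ projects and monotone utilities of fixed supermodular degree $d\ge1$ and curvature at most $c$, where each project is affordable together with its complements. Whenever $1/(1-c)=m^{o(1)}$, the optimal distortion with polynomial communication is $(1\pm o(1))/(1-c)$. A deterministic one-round ballot attains it, with no limit on the aggregator's running time. The lower bound is unconditional and covers every randomized, interactive elicitation procedure, even with equal costs. Without a curvature bound, $m^K$ bits per voter leave distortion $m^{\Omega(1/\log K)}$, for every fixed $K\ge2$ and all large $m$. The proof combines a low-degree test with a variant of the Balcan–Harvey matroids.

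## 1. Introduction

In participatory budgeting, residents vote on which public projects to fund from a limited budget. A ballot conveys only part of a voter's preferences, so the designer must choose both an *input format* and an *aggregation rule*. Benadè et al. (2021) compare such choices by their *distortion* (Procaccia and Rosenschein 2006), the worst-case ratio between the optimal welfare and the welfare obtained. They assume additive utilities.

Projects interact, however, in two ways. Two nearby playgrounds are substitutes, while a footbridge and the path leading to it are complements. Yuan and Tang (2024) treat substitutes by allowing submodular utilities, and their three distortion bounds all carry the curvature factor $1/(1-c)$. They close by asking about models with both kinds of interaction, and about deterministic rules.

With substitutes alone, the curvature factor reflects only the choice of ballot. An organizer who may ask polynomially many adaptive value questions can run a greedy algorithm and obtain distortion $e/(e-1)$ for every $c$ (Nemhauser et al. 1978, Sviridenko 2004). One might expect a few complements to cost only another constant factor. This is what happens when allocating private goods (Feige and Izsak 2013) and when maximizing a single function (Feldman and Izsak 2014). We show that it fails for public projects.

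### 1.1. Our Model and Contributions

We measure positive interactions by the supermodular degree $d$: for each voter, each project has at most $d$ complements. We measure negative interactions by the curvature $c$: funding more projects reduces a marginal value by at most a $c$ fraction. The case $d=0$ is the submodular model. We assume that any one project is affordable together with its complements.

**Upper bounds.** We give a deterministic one-round ballot of $O((d+1)2^d m\log(m/\varepsilon))$ bits with distortion at most $(1+\varepsilon)/(1-c)$ (Theorem 1). A threshold approval version loses a further factor $O((d+1)\log m)$ (Theorem 2). Both arguments are short, and neither bounds the aggregator's running time.

**Lower bound.** Our main result, Theorem 3, shows that the first ballot is optimal among all elicitation procedures with polynomial communication, as long as $1/(1-c)=m^{o(1)}$. It holds for $d=1$, equal costs and at most $m$ voters. The procedure may use randomness, any number of rounds and unlimited computation. In particular:

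- For fixed $c\in(0,1)$, improving on $1/(1-c)$ by any constant requires $2^{m^{\Omega(1/\log\log m)}}$ bits.
- For unrestricted curvature, fixed $K\ge 2$ and large $m$, every procedure using $m^K$ bits per voter has distortion $m^{\Omega(1/\log K)}$. This holds even if it may overspend the budget by the same factor.

The table summarizes the distortion achievable with polynomial communication, for fixed $c$ and $d$ and up to $o(1)$ terms.

| | $c=0$ | $0<c<1$ | $c=1$ |
|---|---|---|---|
| $d=0$ | $1$ | at most $e/(e-1)$ | at most $e/(e-1)$ |
| $d\ge1$ | $1$ | exactly $1/(1-c)$ | $m^{\Omega(1)}$, with exponent depending on the polynomial |

Thus each kind of interaction is manageable alone, and the difficulty comes from combining them.

In our hard instance, a voter matches projects into disjoint pairs and has a submodular value for the set of fully funded pairs. The pairs encode the checks of a low-degree test. We arrange that a budget can yield high welfare only if it is spent in partial agreement with a polynomial that many voters favor. Each voter's substitution effects privately determine which polynomials she favors. There are far more polynomials than projects, and finding one that all voters favor is a set disjointness problem.

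### 1.2. Additional Related Work

Jain et al. (2020) and Goyal et al. (2023) study project interactions within publicly known groups of projects. For additive utilities, Mandal et al. (2020) determine tradeoffs between communication and distortion. Latifian et al. (2026) study the distortion of threshold approvals in multiwinner voting.

Feige and Izsak (2013) introduce the supermodular degree and give a $(d+2)$-approximation for allocating private goods. Feldman and Izsak (2014) give an $O(d+1)$-approximation for maximizing one function under a cardinality constraint. Izsak (2017) studies committee selection in terms of the *joint* supermodular degree of all voters, which can be large even when each voter has degree one. Indeed, with one voter per edge of a graph, degree-one utilities express the densest $k$-subgraph problem. That obstacle is purely computational, since each such voter can describe her whole utility in $O(\log m)$ bits. It gives no lower bound on distortion.

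With equal costs, our problem is the combinatorial public projects problem of Papadimitriou et al. (2008). Schapira and Singer (2008) prove polynomial inapproximability under polynomial communication for subadditive utilities, with no bound on the supermodular degree. For bounded degree, the closest earlier result we know is that of Dobzinski and Vondrák (2012): beating the factor $4/3$ for submodular utilities requires exponential communication. No construction with submodular utilities can give a factor above $e/(e-1)$.

We borrow three techniques. Reducing from multiparty disjointness follows Nisan (2002) and Dobzinski and Vondrák (2012). The functions in Lemma 5 are a variant of the matroids of Balcan and Harvey (2011). Extracting a list of polynomials one at a time, as in Lemma 6, is standard in low-degree testing (Arora and Sudan 2003). The new step is to use pairwise complements and the budget to confine every good outcome to the neighborhood of a code, on which Balcan–Harvey functions can hide information.

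## 2. Preliminaries: Supermodular Degree and Curvature

Logarithms are to base two, and $[k]=\{1,\dots,k\}$. For a set function $f$ on $A$, write $f(a\mid S)=f(S\cup\{a\})-f(S)$. The *complements* of $a$ form the set
$$D_f(a)=\{b\ne a:\ f(a\mid S\cup\{b\})>f(a\mid S)\text{ for some }S\subseteq A\setminus\{a,b\}\}.$$
The *supermodular degree* of $f$ is $\max_a|D_f(a)|$. It is zero exactly when $f$ is submodular.

A monotone function has *curvature at most* $c\in[0,1]$ if
$$f(a\mid T)\ge(1-c)f(a\mid S)\qquad\text{for all }S\subseteq T\subseteq A\setminus\{a\}.$$
This is the usual generalized curvature (see Bian et al. 2017). For submodular functions it agrees with the definition used by Yuan and Tang. Taking $c=1$ imposes no restriction.

The lower bound uses two published results. The first is a weak form of Theorem 1.5 of Harsha et al. (2024), which strengthens a theorem of Arora and Sudan (2003).

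**Lemma 1 (line-point test).** *There is an absolute integer $r\ge1$ with the following property. Let $t\ge2$, let $\zeta\in(0,1/2]$, and let $q\ge(t/\zeta)^r$ be prime. Let $\phi:\mathbb F_q^t\to\mathbb F_q$, and for each affine line $\ell$ let $p_\ell:\ell\to\mathbb F_q$ be a polynomial function of degree at most $t$. Suppose that $\phi(x)=p_\ell(x)$ for at least a $\zeta$ fraction of the pairs $(x,\ell)$ with $x\in\ell$. Then some polynomial of total degree at most $t$ agrees with $\phi$ on at least a $\zeta^r$ fraction of $\mathbb F_q^t$.*

**Lemma 2 (multiparty disjointness; Alon et al. 1999).** *Suppose that $h\ge2$ players hold subsets of a universe of size $N\ge h^6$. The subsets are promised either to be pairwise disjoint or to have an element common to all. Any public-coin blackboard protocol that distinguishes these cases with error at most $1/3$ communicates $\Omega(N/h^4)$ bits.*

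## 3. The Model

There are $n$ voters and a set $A$ of $m\ge2$ projects with public costs. A set is *feasible* if its total cost is at most $1$. Voter $i$ has a private monotone utility $f_i$ with $f_i(\emptyset)=0$ and $f_i(A)=1$. The social welfare of $S$ is $\mathsf{sw}(S)=\sum_i f_i(S)$, and $S^*$ denotes a feasible set of maximum welfare.

Let $\mathcal U(d,c)$ be the class of such utilities $f$ that have supermodular degree at most $d$ and curvature at most $c$, and for which every set $\{a\}\cup D_f(a)$ is feasible. For $d=0$, the last condition says that each project is affordable.

### 3.1. Contextual Value Reports

Fix a public order on $A$, and let $D_i^<(a)$ be the set of members of $D_{f_i}(a)$ that precede $a$. A *context* for $a$ is a subset $X\subseteq D_i^<(a)$. For every project $a$, voter $i$ reports $D_i^<(a)$, together with the value $f_i(a\mid X)$ of each context, rounded down to a stated precision.

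### 3.2. Contextual Threshold Approval Votes

The organizer announces one threshold $\alpha$ to all voters. Voter $i$ reports the sets $D_i^<(a)$ and approves each project–context pair $(a,X)$ with $f_i(a\mid X)\ge\alpha$. For $d=0$ this is an ordinary threshold approval vote.

### 3.3. General Elicitation Procedures

A *procedure* repeatedly chooses a voter and a question, receives a truthful answer, and finally outputs a feasible set. It may be randomized and adaptive, and voters may see all earlier answers. Only the bits in the answers are counted, in the worst case. This covers rankings by value or marginal value, approvals, value and demand queries, and any sequence of these.

### 3.4. Problem Formulation

The distortion of a procedure $\pi$ over $\mathcal U(d,c)$ is
$$\mathsf{dist}(\pi)=\sup_{f_1,\dots,f_n\in\mathcal U(d,c)}\frac{\mathsf{sw}(S^*)}{\mathbb E[\mathsf{sw}(\text{output of }\pi)]}.$$
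Let $\mathsf{dist}^*(m,b,d,c)$ be the best distortion achievable with at most $b$ bits per voter, in the worst case over $n$ and the costs.

## 4. Distortion Analysis

### 4.1. Contextual Value Reports

Put $\rho=\max\{1-c,\,1/m\}$ and $\eta=m^{-(d+3)}$. Define
$$\tilde f_i(S)=\sum_{a\in S}f_i\big(a\mid S\cap D_i^<(a)\big),\qquad \widetilde{\mathsf{sw}}(S)=\sum_i\tilde f_i(S).$$
The upper estimate in the next lemma also underlies the greedy analyses of Feige and Izsak (2013) and Feldman and Izsak (2014).

**Lemma 3.** *For all $i$ and $S$, we have $\rho\tilde f_i(S)\le f_i(S)\le\tilde f_i(S)$.*

*Proof:* Let $S_{<a}$ be the set of members of $S$ that precede $a$, so that $f_i(S)=\sum_{a\in S}f_i(a\mid S_{<a})$. We obtain $S_{<a}$ from $S\cap D_i^<(a)$ by adding projects that are not complements of $a$. None of these additions increases the marginal value of $a$, so $f_i(S)\le\tilde f_i(S)$. Applying the curvature bound to each term gives $f_i(S)\ge(1-c)\tilde f_i(S)$. Finally, each term of $\tilde f_i(S)$ is at most $f_i(S)$ by monotonicity, so $\tilde f_i(S)\le mf_i(S)$. $\Box$

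**Lemma 4.** $\mathsf{sw}(S^*)\ge nm\eta$.

*Proof:* Since $\tilde f_i(A)\ge1$, each voter has a project $a$ with $f_i(\{a\}\cup D_i^<(a))\ge1/m$. This set is feasible and has between $1$ and $d+1$ members. There are at most $m^{d+1}$ such sets, so one of them has welfare at least $n/m^{d+2}$. $\Box$

**Theorem 1.** *For $\varepsilon\in(0,1]$, contextual value reports of $O((d+1)2^d m\log(m/\varepsilon))$ bits per voter admit a deterministic aggregation rule with distortion at most $(1+\varepsilon)\min\{1/(1-c),\,m\}$ over $\mathcal U(d,c)$.*

*Proof:* Round each value down to a multiple of $\varepsilon\eta/2$, which gives the stated length. Output a feasible set $S$ maximizing the rounded version of $\widetilde{\mathsf{sw}}$. By Lemma 4, rounding lowers the score of any set by at most $nm\varepsilon\eta/2\le\varepsilon\,\mathsf{sw}(S^*)/2$. By Lemma 3,
$$\mathsf{sw}(S)\ge\rho\,\widetilde{\mathsf{sw}}(S)\ge\rho(1-\varepsilon/2)\,\mathsf{sw}(S^*)\ge\frac{\rho}{1+\varepsilon}\,\mathsf{sw}(S^*).\qquad\Box$$

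### 4.2. Contextual Threshold Approval Votes

We use a random dyadic threshold, as do Benadè et al. (2021) and Yuan and Tang (2024). Let $\Lambda=\lceil\log(2/\eta)\rceil$. Draw $j\in[\Lambda]$ uniformly and announce $\alpha=2^{-j}$. Let $\mathsf{app}_j(S)$ count the pairs $(i,a)$ such that $a\in S$ and voter $i$ approves $(a,S\cap D_i^<(a))$. Output a feasible set $S_j$ maximizing $\mathsf{app}_j$.

**Theorem 2.** *This rule has distortion $O\big((d+1)\log m\cdot\min\{1/(1-c),\,m\}\big)$ over $\mathcal U(d,c)$.*

*Proof:* For each $j$,
$$\widetilde{\mathsf{sw}}(S_j)\ge2^{-j}\mathsf{app}_j(S_j)\ge2^{-j}\mathsf{app}_j(S^*).$$
Every $v\in[0,1]$ satisfies $\sum_{j\in[\Lambda]}2^{-j}\mathbf 1[v\ge2^{-j}]\ge v-2^{-\Lambda}$. Hence, by Lemmas 3 and 4,
$$\sum_{j\in[\Lambda]}\widetilde{\mathsf{sw}}(S_j)\ge\widetilde{\mathsf{sw}}(S^*)-nm2^{-\Lambda}\ge\mathsf{sw}(S^*)/2.$$
By Lemma 3 again, the expected welfare is at least $\rho\,\mathsf{sw}(S^*)/(2\Lambda)$. $\Box$

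### 4.3. General Elicitation Procedures

We now prove the lower bound. Fix integers $\sigma\ge t\ge2$ and a prime $q\ge\sigma^{260r}$, where $r$ comes from Lemma 1. These will be chosen in terms of $m$ in the proof of Theorem 3. Put
$$B=\sigma^3,\qquad h=\sigma^8,\qquad M=\sigma^{12}.$$

**The set system.** Let $\mathcal P=\mathbb F_q^t$, and let $\mathcal L$ be its set of affine lines. Let $Z=\{(x,\ell):x\in\ell\}$ and $R=|Z|=q|\mathcal L|$. A uniform member of $Z$ has a uniform point and a uniform line. Let $\mathcal Q$ be the set of polynomials on $\mathcal P$ of total degree at most $t$. Its size $N=q^{\binom{2t}{t}}$ satisfies $q^{2^t}\le N\le q^{4^t}$.

A *point label* is a pair $(x,u)\in\mathcal P\times\mathbb F_q$. A *line label* is a pair $(\ell,p)$, where $p$ is a polynomial function on $\ell$ of degree at most $t$. Define
$$E=\{(x,\ell,p):\ (\ell,p)\text{ is a line label and }x\in\ell\}.$$
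We view $(x,\ell,p)$ as an edge joining the labels $(x,p(x))$ and $(\ell,p)$. Two kinds of subsets of $E$ matter:

- For $z=(x,\ell)\in Z$, the *cell* $C_z$ consists of the $q^{t+1}$ edges of the form $(x,\ell,p)$. The cells partition $E$.
- For $Q\in\mathcal Q$, the *codeword* $E_Q=\{(x,\ell,Q|_\ell):(x,\ell)\in Z\}$ has $R$ edges.

By the Schwartz–Zippel lemma, distinct members of $\mathcal Q$ agree on at most a $t/q$ fraction of the points. They therefore coincide on at most a $t/q$ fraction of the lines. Thus
$$|E_Q\cap C_z|=1,\qquad |E_Q\cap E_{Q'}|\le tR/q\quad(Q\ne Q').\tag{1}$$

**Substitution effects.** Our first lemma shows that a submodular function can favor an arbitrary collection of codewords while keeping all other codewords, and all cells, at low value.

**Lemma 5.** *For every $\mathcal H\subseteq\mathcal Q$ there is a monotone submodular function $g_{\mathcal H}:2^E\to[0,R]$, whose values are multiples of $1/h$, such that:*

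1. *$g_{\mathcal H}(F)\le|F|$ for all $F\subseteq E$;*
2. *$g_{\mathcal H}(C_z)\le8h$ for all $z\in Z$, and $g_{\mathcal H}(E_Q)\le R/h$ for all $Q\notin\mathcal H$;*
3. *$g_{\mathcal H}(E_Q)=R$ for all $Q\in\mathcal H$, and $g_{\mathcal H}(E)=R$.*

*Proof:* Give each cell the *cap* $8h$, and give each codeword $E_Q$ with $Q\notin\mathcal H$ the cap $R/h$. For a family $J$ of capped sets, let $U(J)$ be its union and $\mathrm{cap}(J)$ the sum of its caps. Define
$$\Phi(F,J)=|F\cup U(J)|+\mathrm{cap}(J)-\sum_{X\in J}|X|.$$
Call $J$ *light* if $\mathrm{cap}(J)\le4R$.

Suppose that a light family $J$ has $s$ codewords and $w$ cells. Then $s\le4h$. By (1) and $q\ge4h^2t$,
$$\sum_{X\in J}|X|-|U(J)|\le\binom s2\frac{tR}{q}+sw\le\frac{sR}{2h}+4hw=\frac{\mathrm{cap}(J)}2.$$
Hence every light $J$ satisfies
$$\Phi(F,J)\ge|F\setminus U(J)|+\mathrm{cap}(J)/2.\tag{2}$$

Define
$$g(F)=g_{\mathcal H}(F)=\min\Big\{R,\ \min_{J\text{ light}}\Phi(F,J)\Big\}.$$
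This function is monotone, it is nonnegative by (2), and its values are multiples of $1/h$. Taking $J=\emptyset$ gives property 1. Taking $J$ to be a single capped set gives property 2.

To prove submodularity, consider $F,F'\subseteq E$. If $g(F)=R$, then $g(F\cup F')\le g(F)$ and $g(F\cap F')\le g(F')$, which suffices. The case $g(F')=R$ is symmetric. Otherwise, let $J$ and $J'$ attain the two minima. By (2), each has total cap less than $2R$, so $J\cup J'$ and $J\cap J'$ are light. Put $V=F\cup U(J)$ and $V'=F'\cup U(J')$. Then
$$(F\cup F')\cup U(J\cup J')=V\cup V',\qquad (F\cap F')\cup U(J\cap J')\subseteq V\cap V'.$$
The other terms of $\Phi$ are additive in $J$. Therefore
$$g(F\cup F')+g(F\cap F')\le\Phi(F\cup F',J\cup J')+\Phi(F\cap F',J\cap J')\le g(F)+g(F').$$

For property 3, let $J$ be light, with $s$ codewords and $w$ cells. If $Q\in\mathcal H$, then $E_Q\notin J$, so (1) and (2) give
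$$\Phi(E_Q,J)\ge R-\frac{stR}q-w+\frac{sR}{2h}+4hw\ge R.$$
Moreover, each of the $R-w$ cells outside $J$ has an edge outside $U(J)$, because $q^{t+1}>4h\ge s$. Hence $\Phi(E,J)\ge R-w+4hw\ge R$. $\Box$

**Decoding a budget.** A *fractional labeling* $y$ assigns a number in $[0,1]$ to each label. The *loads* of a point and a line are $Y(x)=\sum_u y(x,u)$ and $Y(\ell)=\sum_p y(\ell,p)$. Let $\bar Y_{\mathcal P}$ and $\bar Y_{\mathcal L}$ be their averages. The *weight* of $F\subseteq E$ is
$$\omega_y(F)=\frac1R\sum_{(x,\ell,p)\in F}y(x,p(x))\,y(\ell,p).$$

The next lemma says that a few codewords carry all but a small amount of the weight. We need their number to be much smaller than $h$, even though loads may exceed $h$. Ordinary list decoding gives too long a list, so the last step of the proof shortens it.

**Lemma 6.** *Suppose that $\bar Y_{\mathcal P},\bar Y_{\mathcal L}\le B$ and that every load is at most $M$. Then there is a set $\mathcal Q_1\subseteq\mathcal Q$ with $|\mathcal Q_1|\le2\sigma^7$ and*
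$$\omega_y\Big(E\setminus\bigcup_{Q\in\mathcal Q_1}E_Q\Big)\le\frac5\sigma.$$

*Proof:* Put $\zeta=\sigma^{-26}$ and $\theta=\zeta^r$. Then $\theta\ge q^{-1/10}$ and $q\ge(t/\zeta)^r$.

*Step 1: finding one polynomial.* Let $y'$ be any fractional labeling with all loads at most $M$ and $\omega_{y'}(E)\ge1/\sigma$. We claim that some $Q\in\mathcal Q$ satisfies
$$\mathbb E_x[y'(x,Q(x))]\ge\theta.\tag{3}$$

Choose tables $\phi$ and $(p_\ell)$ at random, with independent entries. Set $\phi(x)=u$ with probability $y'(x,u)/M$, and with the remaining probability choose $\phi(x)$ uniformly from $\mathbb F_q$. Set $p_\ell=p$ with probability $y'(\ell,p)/M$, and with the remaining probability set $p_\ell=0$.

The expected fraction of pairs in $Z$ with $\phi(x)=p_\ell(x)$ is at least $1/(\sigma M^2)=\sigma^{-25}\ge2\zeta$. This fraction is therefore at least $\zeta$ with probability at least $\zeta$.

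Let $\mathrm{agr}(Q)$ be the fraction of points at which $\phi$ agrees with $Q$. By Hoeffding's inequality and a union bound, the probability that some $Q$ has $\mathrm{agr}(Q)>\mathbb E[\mathrm{agr}(Q)]+\theta/2$ is at most
$$\exp\big(4^t\ln q-\theta^2q^t/2\big)\le1/q<\zeta.$$
Here we used $\theta^2q^t/2\ge q^{t-1}\cdot q^{4/5}/2\ge(4^t+1)\ln q$.

So some outcome satisfies the hypothesis of Lemma 1 and has no such deviation. For this outcome, Lemma 1 gives $Q$ with $\mathrm{agr}(Q)\ge\theta$. Consequently
$$\frac\theta2\le\mathbb E[\mathrm{agr}(Q)]\le\frac{\mathbb E_x[y'(x,Q(x))]}M+\frac1q.$$
This implies (3), since $1/q\le\theta/4$ and $M\ge4$.

*Step 2: a long list.* Start with $y'=y$. While $\omega_{y'}(E)\ge1/\sigma$, choose $Q$ satisfying (3), add it to a list $\mathcal Q_0$, and reset $y'(x,Q(x))$ to zero for every $x$. Each iteration lowers the average point load by at least $\theta$. Hence $L=|\mathcal Q_0|\le B/\theta\le q^{1/5}$. As $t\le\sigma\le B\le q^{1/10}$, we obtain
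$$L^2t/q\le1,\qquad BLt/q\le1/\sigma,\qquad L/\sqrt q\le1/\sigma.\tag{4}$$

The edges $(x,\ell,p)$ outside $\bigcup_{Q\in\mathcal Q_0}E_Q$ are of two kinds.

- The value $p(x)$ differs from $Q(x)$ for all $Q\in\mathcal Q_0$. These edges have the same weight under $y$ as under the final $y'$. Their total weight is less than $1/\sigma$.
- For some $Q\in\mathcal Q_0$ we have $p(x)=Q(x)$, although $p\ne Q|_\ell$. For each label $(\ell,p)$, this happens at no more than $Lt$ of the $q$ points of $\ell$. The total weight is at most $\bar Y_{\mathcal L}Lt/q\le1/\sigma$.

*Step 3: shortening the list.* For $Q\in\mathcal Q_0$, put $\lambda_Q=\mathbb E_x[y(x,Q(x))]$ and $\mu_Q=\mathbb E_\ell[y(\ell,Q|_\ell)]$. Since $y\le1$, the sum $\sum_{Q\in\mathcal Q_0}y(x,Q(x))$ is at most $Y(x)$ plus the number of pairs from $\mathcal Q_0$ that agree at $x$. The same holds for lines. Averaging and using (4) gives
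$$\sum_{Q\in\mathcal Q_0}\lambda_Q\le B+L^2t/q\le2B,\qquad\sum_{Q\in\mathcal Q_0}\mu_Q\le2B.\tag{5}$$

Fix $Q$, and let $\psi(\ell)$ be the average of $y(x,Q(x))$ over $x\in\ell$. Then $\mathbb E_\ell[\psi(\ell)]=\lambda_Q$. Two random distinct points on a uniform line form a uniform pair of distinct points of $\mathcal P$. Values sampled without replacement have nonpositive covariance, so $\mathrm{Var}(\psi)\le1/q$. It follows that
$$\omega_y(E_Q)=\mathbb E_\ell\big[y(\ell,Q|_\ell)\,\psi(\ell)\big]\le\lambda_Q\mu_Q+\mathbb E_\ell|\psi(\ell)-\lambda_Q|\le\lambda_Q\mu_Q+\frac1{\sqrt q}.$$

Let $\mathcal Q_1=\{Q\in\mathcal Q_0:\lambda_Q\ge1/(\sigma B)\}$. By (5), $|\mathcal Q_1|\le2\sigma B^2=2\sigma^7$. By (4) and (5), the discarded codewords have total weight at most $2B/(\sigma B)+L/\sqrt q\le3/\sigma$. Adding the $2/\sigma$ from Step 2 completes the proof. $\Box$

**The budgeting instance.** Put
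$$W=|E|\,|\mathcal P|\,|\mathcal L|,\qquad R_1=W/|\mathcal P|,\qquad R_2=\sigma W/|\mathcal L|,\qquad k=(\sigma+1)W.$$
The projects are $R_1$ copies of each point label, indexed by $\mathbb Z_{R_1}$, and $R_2$ copies of each line label, indexed by $\mathbb Z_{R_2}$. We may also add projects that are worthless to everyone. Every project costs $1/k$.

There is one voter $i=(j,s_1,s_2)$ for each element of $[h]\times\mathbb Z_{R_1}\times\mathbb Z_{R_2}$. We call $j$ her *group*. Number the edges by a bijection $\iota:E\to[|E|]$. For each edge $e=(x,\ell,p)$, voter $i$ pairs

- copy $\iota(e)+s_1$ of the point label $(x,p(x))$, with
- copy $\iota(e)+s_2$ of the line label $(\ell,p)$.

Her pairs are disjoint, because $R_1,R_2\ge|E|$. Let $F_i(S)\subseteq E$ be the set of edges whose pair is contained in $S$.

Group $j$ has a private set $\mathcal H_j\subseteq\mathcal Q$. Write $g_j=g_{\mathcal H_j}$, and give each voter $i$ of group $j$ the utility
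$$f_i(S)=\frac{G_j(F_i(S))}{\nu},\qquad\text{where}\quad G_j(F)=(1-c)|F|+c\,g_j(F),\quad\nu=(1-c)|E|+cR.$$

We have $|\mathcal L|\le q^{2t-1}$, $|E|\le q^{3t+1}$ and $W\le q^{6t}$. There are $(q+\sigma q^{t+1})W$ label copies and $n=h\sigma|E|W$ voters. Both numbers are at most $q^{10t}$.

**Lemma 7.** *Every $f_i$ belongs to $\mathcal U(1,c)$.*

*Proof:* By Lemma 5, $f_i$ is monotone, $f_i(\emptyset)=0$ and $f_i(A)=1$. A project in none of the voter's pairs always has marginal value zero. Suppose that $\{a,a'\}$ is her pair for the edge $e$. For $a\notin S$,
$$f_i(a\mid S)=\mathbf 1[a'\in S]\cdot G_j(e\mid F_i(S))/\nu.$$
The quantity $G_j(e\mid F_i(S))$ is nonincreasing in $S$, so $a'$ is the only possible complement of $a$. It also lies in $[1-c,1]$, so the curvature is at most $c$. Each pair is feasible because $k\ge2$. $\Box$

It is convenient to rescale the welfare. With $i=(j,s_1,s_2)$ a uniformly random voter, let
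$$\mathsf{val}(S)=\frac{\nu}{nR}\,\mathsf{sw}(S)=(1-c)\,\frac{\mathbb E_i|F_i(S)|}R+c\,\frac{\mathbb E_i[g_j(F_i(S))]}R.$$

**Lemma 8.** *The instance has the following properties.*

1. *If some $Q$ lies in every $\mathcal H_j$, then some feasible set has $\mathsf{val}=1$.*
2. *Every feasible $S$ satisfies $\mathbb E_i|F_i(S)|\le(1+1/\sigma)R$.*
3. *If the sets $\mathcal H_j$ are pairwise disjoint, then every $S$ with $|S|\le\sigma k$ satisfies $\mathbb E_i[g_j(F_i(S))]\le25R/\sigma$.*

*Proof:* For part 1, fund all copies of the labels $(x,Q(x))$ and $(\ell,Q|_\ell)$. This uses $W+\sigma W=k$ projects. Every voter then has $F_i(S)=E_Q$ and $G_j(E_Q)=R$.

For the other parts, fix $S$, and let $y$ assign to each label the fraction of its copies that lie in $S$. Then
$$W\big(\bar Y_{\mathcal P}+\sigma\bar Y_{\mathcal L}\big)\le|S|.\tag{6}$$
The shifts $s_1$ and $s_2$ are independent and uniform. So the edge $(x,\ell,p)$ lies in $F_i(S)$ with probability $y(x,p(x))\,y(\ell,p)$, and
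$$\mathbb E_i|F_i(S)\cap F|=R\,\omega_y(F)\qquad\text{for all }F\subseteq E.\tag{7}$$
If $S$ is feasible, then $y\le 1$ and (6) give $\omega_y(E)\le\bar Y_{\mathcal L}\le1+1/\sigma$. With (7), this proves part 2.

For part 3, (6) gives $\bar Y_{\mathcal P},\bar Y_{\mathcal L}\le\sigma(\sigma+1)\le B$. Call a point or line *heavy* if its load exceeds $M$. Let $Z'$ be the set of pairs in $Z$ whose point or line is heavy. By Markov's inequality, $|Z'|\le2BR/M=2R/\sigma^9$.

Obtain $y^\circ$ from $y$ by setting all labels of heavy points and lines to zero, and apply Lemma 6 to $y^\circ$ to get $\mathcal Q_1$. Let $E'$ be the set of edges that lie in no cell $C_z$ with $z\in Z'$ and in no codeword $E_Q$ with $Q\in\mathcal Q_1$. Edges of $E'$ have the same weight under $y$ and $y^\circ$, so $\omega_y(E')\le5/\sigma$.

Each $g_j$ is monotone and subadditive, so Lemma 5 gives
$$g_j(F_i(S))\le8h|Z'|+\sum_{Q\in\mathcal Q_1}g_j(E_Q)+|F_i(S)\cap E'|.$$
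The first term is at most $16R/\sigma$. Each $Q$ belongs to at most one of the $h$ sets $\mathcal H_j$, so $\mathbb E_j[g_j(E_Q)]\le2R/h$. The second term thus has expectation at most $2\sigma^7\cdot2R/h=4R/\sigma$. By (7), the third has expectation at most $5R/\sigma$. These bounds sum to $25R/\sigma$. $\Box$

We can now state and prove the main theorem.

**Theorem 3.** *There are absolute constants $\gamma>0$ and $m_0$ such that the following holds. Let $m\ge m_0$, $c\in[0,1]$ and $m^{-\gamma}\le\varepsilon\le1$, and put $\sigma=\lceil\varepsilon^{-1}\log m\rceil$. There is an instance with $m$ projects of equal cost and at most $m$ voters on which every procedure with distortion at most $1/(1-c+\varepsilon)$ over $\mathcal U(1,c)$ communicates at least*
$$\sigma^{\,m^{\gamma/\log\sigma}}$$
*bits in total. For $c=1$, this holds even if the procedure may spend $\sigma$ times the budget while being compared with the best feasible set.*

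*Proof:* Let $\Gamma=260r$ and $\gamma=1/(40(\Gamma+1))$. Choose a prime $q\in[\sigma^\Gamma,2\sigma^\Gamma]$ and put
$$t=\left\lfloor\frac{\log m}{10\log q}\right\rfloor.$$
For large $m$ we have $\sigma\le m^{2\gamma}$, so $\log q\le(\Gamma+1)\log\sigma\le(\log m)/20$. Thus $2\le t\le\log m\le\sigma$ and $q^{10t}\le m$. We use the instance above, padded to exactly $m$ projects. For large $m$ we also have $\varepsilon\ge26/\sigma$.

Let $\pi$ be a procedure with the stated distortion that communicates at most $b$ bits in total. We use it to solve disjointness over the universe $\mathcal Q$. Player $j$ holds $\mathcal H_j$ and answers for all voters of group $j$. The questions and the output of $\pi$ are determined by public coins and earlier answers, so they cost no communication.

After $\pi$ outputs $S$, each player announces two integers: the sums of $|F_i(S)|$ and of $h\,g_j(F_i(S))$ over her group. This takes $O(h\log m)$ bits in all and reveals $\mathsf{val}(S)$. Put $\tau=1-c+25/\sigma$.

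If the sets $\mathcal H_j$ are pairwise disjoint, parts 2 and 3 of Lemma 8 show that every output satisfies
$$\mathsf{val}(S)\le(1-c)(1+1/\sigma)+25c/\sigma\le\tau.$$

If they have a common element, part 1 and the distortion guarantee give
$$\mathbb E[\mathsf{val}(S)]\ge1-c+\varepsilon\ge\tau+1/\sigma.$$
Every output has $\mathsf{val}(S)\le2$, by part 2 and $g_j\le R$. So in this case $\mathsf{val}(S)>\tau$ with probability at least $1/(2\sigma)$.

When $c=1$, part 2 is not needed in either case. Both conclusions then hold for outputs of size up to $\sigma k$.

The players run $\pi$ independently $4\sigma$ times and report a common element if some run has $\mathsf{val}(S)>\tau$. They err with probability at most $e^{-2}<1/3$. By Lemma 2,
$$4\sigma\big(b+O(h\log m)\big)=\Omega(N/h^4).$$
Since $h=\sigma^8$, $\log m\le\sigma$ and $N\ge\sigma^{260\cdot2^t}$, for large $m$ we obtain
$$b\ge\Omega(N/\sigma^{33})-O(\sigma^9)\ge\sigma^{2^{t+1}}.$$
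Finally, $2^{t+1}\ge m^{1/(10\log q)}\ge m^{\gamma/\log\sigma}$. $\Box$

For constant $\varepsilon$ we have $\log\sigma=O(\log\log m)$, so Theorem 3 gives the bound $2^{m^{\Omega(1/\log\log m)}}$ stated in the introduction. Polynomially small $\varepsilon$ gives the following.

**Corollary 1.** *There is an absolute constant $\gamma'>0$ such that the following holds. Fix $d\ge1$ and $K\ge2$, and put $\delta=\gamma'/\log K$. For all sufficiently large $m$ and all $c\in[0,1]$,*
$$\frac1{1-c+m^{-\delta}}\ \le\ \mathsf{dist}^*(m,m^K,d,c)\ \le\ \Big(1+\frac1m\Big)\min\Big\{\frac1{1-c},\,m\Big\}.$$
*In particular, the optimal distortion is $(1\pm o(1))/(1-c)$ whenever $1/(1-c)=m^{o(1)}$. For $c=1$ it is at least $m^\delta$, even if the budget may be exceeded by a factor $m^\delta$.*

*Proof:* The upper bound is Theorem 1 with $\varepsilon=1/m$, whose ballots have $O(m\log m)$ bits for fixed $d$.

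For the lower bound, choose $\gamma'\le\gamma/6$ small enough that $\gamma'2^{\gamma/(2\gamma')-3}\ge1$. Apply Theorem 3 with $\varepsilon=m^{-\delta}$, noting that $\mathcal U(1,c)\subseteq\mathcal U(d,c)$. For large $m$ we have $m^\delta\le\sigma\le m^{2\delta}$. The required communication is therefore at least $m^\beta$, where
$$\beta=\delta\,2^{\gamma/(2\delta)}=\frac{\gamma'}{\log K}\,K^{\gamma/(2\gamma')}\ge\gamma'K^{\gamma/(2\gamma')-3}\cdot K^2\ge K^2>K+1.$$
At most $m$ voters sending $m^K$ bits each cannot supply this much. $\Box$

**Remark 1.** In the hard instance, every voter's pairs are public and only her substitution effects are private. The lower bound therefore persists even if the organizer knows all complementarities in advance.

**Remark 2.** On this instance, the answer to a value query, a demand query or a request to rank the projects can be encoded in $O(m\log m)$ bits. Up to that factor, Theorem 3 also bounds the number of such queries needed to maximize a sum of degree-one functions under a cardinality constraint.

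## 5. Conclusion

We studied participatory budgeting with both substitutes and complements. For every fixed supermodular degree $d\ge1$ and $1/(1-c)=m^{o(1)}$, the optimal distortion under polynomial communication is $(1\pm o(1))/(1-c)$. A deterministic one-round ballot attains it, so randomness and interaction give no asymptotic gain. With $d=0$, by contrast, interaction removes the dependence on curvature up to a constant.

Two quantitative questions remain. First, for $c=1$ our exponent $\Omega(1/\log K)$ decreases with the ballot length $m^K$, and we do not know whether a single positive exponent holds for all $K$. Second, for constant $c$ our communication bound is $2^{m^{\Omega(1/\log\log m)}}$, and we have not proved $2^{m^{\Omega(1)}}$. Both limits come from the line-point test, which uses $q^{O(t)}$ labels to certify one of $q^{2^{\Theta(t)}}$ codewords.

## References

Alon N, Matias Y, Szegedy M (1999) The space complexity of approximating the frequency moments. *J. Comput. System Sci.* 58(1).

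Arora S, Sudan M (2003) Improved low-degree testing and its applications. *Combinatorica* 23(3).

Balcan MF, Harvey NJA (2011) Learning submodular functions. *STOC*.

Benadè G, Nath S, Procaccia AD, Shah N (2021) Preference elicitation for participatory budgeting. *Management Science* 67(5).

Bian AA, Buhmann JM, Krause A, Tschiatschek S (2017) Guarantees for greedy maximization of non-submodular functions with applications. *ICML*.

Dobzinski S, Vondrák J (2012) On the hardness of welfare maximization in combinatorial auctions with submodular valuations. arXiv:1202.2792.

Feige U, Izsak R (2013) Welfare maximization and the supermodular degree. *ITCS*.

Feldman M, Izsak R (2014) Constrained monotone function maximization and the supermodular degree. arXiv:1407.6328.

Goyal M, Sarmasarkar S, Goel A (2023) A mechanism for participatory budgeting with funding constraints and project interactions. arXiv:2305.11296.

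Harsha P, Kumar M, Saptharishi R, Sudan M (2024) An improved line-point low-degree test. *FOCS*. arXiv:2311.12752.

Izsak R (2017) Working together: Committee selection and the supermodular degree. *AAMAS*.

Jain P, Sornat K, Talmon N (2020) Participatory budgeting with project interactions. *IJCAI*.

Latifian M, Nilipour M, Voudouris AA (2026) The distortion of threshold approval multiwinner voting. arXiv:2610.13725.

Mandal D, Shah N, Woodruff DP (2020) Optimal communication-distortion tradeoff in voting. *EC*.

Nemhauser GL, Wolsey LA, Fisher ML (1978) An analysis of approximations for maximizing submodular set functions I. *Math. Programming* 14.

Nisan N (2002) The communication complexity of approximate set packing and covering. *ICALP*.

Papadimitriou C, Schapira M, Singer Y (2008) On the hardness of being truthful. *FOCS*.

Procaccia AD, Rosenschein JS (2006) The distortion of cardinal preferences in voting. *Cooperative Information Agents*.

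Schapira M, Singer Y (2008) Inapproximability of combinatorial public projects. *WINE*.

Sviridenko M (2004) A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Lett.* 32(1).

Yuan J, Tang S (2024) Submodular participatory budgeting. arXiv:2406.13586.
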